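# The Price of Safety in the Secretary Problem with a Stochastic Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random-order secretary problem, an $\alpha$-power timing signal raises the optimal success probability towards $1$ as $\alpha$ grows. A policy that overestimates $\alpha$, however, can fall far below $1/e$. We determine the cost of ruling this out. Throughout, signals arrive no later than the best item and are conditionally independent of the ranks, and the number of items tends to infinity first. We give a parameter-free policy that retains $1/e$ for every scale-free signal and is within $\exp(-\Omega(\alpha^{1/3}))$ of the optimum for large $\alpha$. The exponent $1/3$ is optimal even for policies tuned to $\alpha$: the least possible loss is $\exp(-(c^\star+o(1))\alpha^{1/3})$, where $c^\star\approx1.577$ comes from Airy's equation. If $1/e$ is required only within the power family, we characterize an optimal policy for every $\alpha$, and its loss is $\exp(-(1+o(1))\sqrt{(2e-5)\alpha})$. Under either requirement, threshold policies lose a constant for large $\alpha$.

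## 1 Introduction

The secretary problem has a natural benchmark for any use of advice: a policy that ignores the advice selects the best item with probability $1/e$ (Lindley, 1961; Dynkin, 1963). One would like to exploit good advice while keeping this guarantee when the advice is weaker than expected.

Eberle & Lindermayr (2026) and Anonymous (2027) study advice consisting of a single signal at a time $S$ no later than the arrival time $I$ of the best item. We use the numbering of the latter paper. For $\alpha$-power signals with $\alpha\ge1$, its Theorem 2 shows that accepting the first record from time $S$ on is optimal, with limiting value $\alpha/(\alpha+1)$. Its Theorem 3 shows the risk: if the true parameter is near zero, this policy almost always fails.

That paper offers two safeguards. A conservative estimate of $\alpha$ requires prior knowledge or training data. Waiting until time $\max\{S,n/e\}$ requires neither, but succeeds with limiting probability at most $1-1/e$, however strong the signal is. This raises a question: *How much of the value of a strong signal must a policy give up to retain $1/e$ when the signal distribution is misspecified?*

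The answer depends on the signals that the policy guards against. Section 1.1 gives the precise definitions.

- **Scale-free signals.** If the distribution of $S/I$ is arbitrary but, up to rounding, independent of $I$ and $n$, the least loss is $\exp(-\Theta(\alpha^{1/3}))$. We find the constant in the exponent. One explicit policy attains this order without knowing $\alpha$.
- **Power signals.** If only the parameter can be wrong, the least loss is $\exp(-\Theta(\alpha^{1/2}))$. We find the constant, and an optimal policy for every $\alpha>0$.
- **Thresholds and arbitrary signals.** The loss stays bounded away from zero as $\alpha\to\infty$ if the policy must be a threshold policy, or if it must guard against all signal distributions.

Our policies accept records during a short window after the signal, then pause, and resume later. The lower bounds show that any near-optimal policy must open such a window, and they determine how long it can afford to be.

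### 1.1 Model and detailed results

There are $n$ items in uniformly random order, and a policy observes their relative ranks. A *record* is an item better than all earlier ones. The signal satisfies $S\le I$, is independent of the order conditional on $I$, and is observed before the decision at time $S$. A policy $\pi$ specifies a possibly randomized rule for each $n$. Its *value* under a signal is the limit inferior, as $n\to\infty$, of the probability that it stops at $I$.

A signal is *scale-free* if $S=\lceil e^{-Y}I\rceil$, where the *lead* $Y\in[0,\infty)$ is independent of the order and its distribution does not depend on $n$. The $\alpha$-power signal has lead density $f_\alpha(y)=\alpha e^{-\alpha y}$. We write $\mathrm{OPT}(\alpha)$ for its optimal value, which equals $\alpha/(\alpha+1)$ for $\alpha\ge1$. We consider four nested classes:

- $\mathsf{pow}$, the power signals with any positive parameter;
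- $\mathsf{mon}$, the scale-free signals whose lead has a nonincreasing density;
- $\mathsf{sf}$, all scale-free signals;
- $\mathsf{all}$, all signals, with distributions that may depend on $n$.

A policy is *safe* for a class $\mathcal C$ if its value is at least $1/e$ under every signal in $\mathcal C$. Its *loss* at $\alpha$ is $\mathrm{OPT}(\alpha)$ minus its value under the $\alpha$-power signal. The *price of safety* $\Delta_{\mathcal C}(\alpha)$ is the infimum of this loss over all policies that are safe for $\mathcal C$. The policy may be tuned to $\alpha$.

**Scale-free signals (Section 3).** Let $\varphi$ solve
$$\varphi''(s)+s\varphi(s)=0,\qquad \varphi(0)=1,\quad\varphi'(0)=0,$$
and let $z_0\approx1.986$ be its first positive zero. Theorem 7 shows that, as $\alpha\to\infty$,
$$\Delta_{\mathsf{sf}}(\alpha)=\exp\big(-(c^\star+o(1))\,\alpha^{1/3}\big),\qquad c^\star:=2^{-1/3}z_0 .$$
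A parameter-free policy attains this bound with $3/4$ in place of $c^\star$ (Theorem 6).

**Power signals (Section 4).** For every $\alpha>0$, we characterize an optimal safe policy and show that $\Delta_{\mathsf{pow}}(\alpha)=\Delta_{\mathsf{mon}}(\alpha)$ (Theorem 11). As $\alpha\to\infty$, Theorem 12 gives
$$\Delta_{\mathsf{pow}}(\alpha)=\exp\big(-(1+o(1))\sqrt{(2e-5)\alpha}\big).$$

**Thresholds and arbitrary signals (Section 5).** For large $\alpha$, every threshold policy that is safe for $\mathsf{pow}$ has value below $0.91$ (Proposition 13). Among policies that are safe for $\mathsf{all}$, waiting until $\max\{S,n/e\}$ is optimal, so $\Delta_{\mathsf{all}}(\alpha)\to1/e$ (Proposition 14).

**Further related work.** Nourmohammadi et al. (2026) study an untrusted prediction of $I$. Balkanski et al. (2026) find the optimal consistency–robustness tradeoff in that model, also with policies that go beyond mixtures of thresholds. Their limiting consistency tends to $2/e$ as the robustness approaches $1/e$. In our setting the signal is reliable and only its distribution is uncertain.

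Our profiles are a continuous form of the linear program of Buchbinder et al. (2014). Chan et al. (2015) use continuous programs of this kind, and Dütting et al. (2024) treat advice with a known distribution. Disconnected stopping sets go back to Presman & Sonin (1972).

Optimizing for one model subject to a worst-case guarantee is the restricted Bayes principle of Hodges & Lehmann (1952); see also Bickel (1983). Fisher information enters our lower bound much as it enters the Bayes risk for a normal mean (Brown, 1971). The inverse-square window in Theorem 6 follows the classical Riccati approach to non-oscillation (Hille, 1948).

## 2 Random-order model: policies in logarithmic time

### 2.1 Profiles and two-window policies

Write $\sigma=\log(n/S)$ for the signal time and $x=\log(n/t)$ for the current time. After the signal, $x$ decreases from $\sigma$ to $0$, and the classic threshold is $x=1$.

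A *profile* is a measurable function $b(\sigma,x)\ge0$ on $\{0\le x\le\sigma\}$ whose *slack*
$$\ell(\sigma,x):=1-b(\sigma,x)-\int_x^\sigma b(\sigma,v)\,dv$$
is nonnegative almost everywhere. It represents the probability of reaching and accepting a record at $x$. For a weight $g\ge0$, set
$$W_\sigma(b,g):=\int_0^\sigma g(\sigma-x)e^{-x}b(\sigma,x)\,dx,\qquad W(b,g):=\int_0^\infty W_\sigma(b,g)\,d\sigma .$$
Equivalently, $W(b,g)=\int_0^\infty g(y)w(y)\,dy$, where $w(y):=\int_0^\infty e^{-x}b(x+y,x)\,dx$.

An acceptance region $A$ with sections $A_\sigma\subseteq[0,\sigma]$ has the profile
$$b(\sigma,x)=\mathbb 1\{x\in A_\sigma\}\exp(-|A_\sigma\cap[x,\sigma]|),$$
whose slack vanishes on $A$.

Let $\theta,\delta\ge0$ be almost everywhere continuous functions. The *two-window policy* $\mathcal W(\theta,\delta)$ accepts the first record at a time $t\ge S$ with
$$t<Se^{\delta(\sigma)}\qquad\text{or}\qquad t>ne^{-\theta(\sigma)}.$$
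Its region consists of the points with $\sigma-x<\delta(\sigma)$ or $x<\theta(\sigma)$. We call $\mathcal W(1,0)$ the *baseline*.

**Lemma 1.** *(a) For every policy there is a profile $b$ such that, for every lead density $f$, the value of the policy is at most $W(b,f)$.*

*(b) Under every scale-free signal, the value of $\mathcal W(\theta,\delta)$ is at least $\mathbb E[w(Y)]$, where $w$ is computed from its region.*

The proof is in Appendix A.

### 2.2 Optimal profiles for a known weight

Fix $\sigma$ and a continuous weight $g$. Put $r(x):=e^{-x}g(\sigma-x)$, let $V$ solve $V'=(r-V)_+$ with $V(0)=0$, and set $V_\sigma(g):=V(\sigma)$.

**Lemma 2.** *Every profile satisfies*
$$V_\sigma(g)-W_\sigma(b,g)=\int_0^\sigma\big[(r-V)_+\,\ell+(V-r)_+\,b\big]\,dx. \tag{1}$$
*Hence $V_\sigma(g)$ is the maximum of $W_\sigma(\cdot,g)$, attained by $A_\sigma=\{r\ge V\}$. If $r$ is nonincreasing, then $V_\sigma(g)=e^{-\theta}\int_0^\theta g(\sigma-x)\,dx$ for some $\theta\in[0,\sigma]$.*

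*Proof.* Fubini's theorem gives $\int V'\ell=V(\sigma)-\int(V'+V)b$. Substituting $V'+V=r+(V-r)_+$ proves (1). Both terms in (1) vanish for $A_\sigma=\{r\ge V\}$. Since $V$ is nondecreasing, this set is an interval $[0,\theta]$ when $r$ is nonincreasing. □

For $g\equiv1$, we have $V(x)=xe^{-x}$ on $[0,1]$ and $V(x)=1/e$ afterwards, and the baseline is optimal.

### 2.3 What a strong signal requires

For $\alpha>1$ we write $\beta:=\alpha-1$. For $g=f_\alpha$, differentiation verifies that
$$V(x)=e^{-x}\big(e^{-\alpha(\sigma-x)}-e^{-\alpha\sigma}\big),\qquad \mu:=r-V=e^{-x}\big(\beta e^{-\alpha(\sigma-x)}+e^{-\alpha\sigma}\big)>0.$$
Since $\int V_\sigma(f_\alpha)\,d\sigma=\alpha/(\alpha+1)$, Equation (1) gives, with $y=\sigma-x$,
$$\mathrm{OPT}(\alpha)-W(b,f_\alpha)=\iint\mu\,\ell,\qquad \beta e^{-\sigma-\beta y}\le\mu\le\alpha e^{-\sigma-\beta y}. \tag{2}$$
Thus a loss of about $e^{-L}$ corresponds to accepting records in the triangle $\sigma+\beta y<L$. The next two lemmas make both directions precise.

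**Lemma 3.** *Let $\alpha>1$ and $L\ge0$. If $\sigma+\beta\delta(\sigma)\ge L$ for all $\sigma$, then $\mathcal W(\theta,\delta)$ has loss at most $\frac\alpha\beta(L+1)e^{-L}$ at $\alpha$.*

*Proof.* The slack is at most $1$ and vanishes for $y<\delta(\sigma)$. By Lemma 1(b) and (2), the loss is at most $\frac\alpha\beta\int_0^\infty e^{-\sigma-\beta\delta(\sigma)}d\sigma$. The integrand is at most $\min\{e^{-\sigma},e^{-L}\}$. □

**Lemma 4.** *Let $1\le L\le\beta$, and suppose that $W(b,f_\alpha)\ge\mathrm{OPT}(\alpha)-e^{-L}$. For every continuous weight $0\le g\le1$,*
$$\int_0^\infty\big(V_\sigma(g)-W_\sigma(b,g)\big)\,d\sigma\ \ge\ \frac{1-L/\beta}{\beta}\int_1^L(L-\sigma)V_\sigma(g)\,d\sigma-\frac{L+1}{\beta}.$$

*Proof.* For $\sigma\in[1,L]$, let $d:=(L-\sigma)/\beta\le1$. Let $m(\sigma)$ and $\lambda(\sigma)$ be the integrals of $b$ and $\ell$ over the window $x\in[\sigma-d,\sigma]$.

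On these windows $\mu\ge\beta e^{-L}$, so (2) gives $\int_1^L\lambda\le1/\beta$. Since $b\le1$, we have $m\le L/\beta$, and therefore $b\ge1-\ell-L/\beta$ on the window. Hence
$$m(\sigma)\ge(1-L/\beta)\,d-\lambda(\sigma).$$

The restriction of $b$ to $[0,\sigma-d]$ satisfies the profile constraint with $1-m$ in place of $1$. It thus contributes at most $(1-m)V_\sigma(g)$ to $W_\sigma(b,g)$. The window contributes at most $me^{1-\sigma}$. Consequently,
$$V_\sigma(g)-W_\sigma(b,g)\ge m(\sigma)V_\sigma(g)-(L/\beta)e^{1-\sigma}.$$
Integrate over $[1,L]$ and use $V_\sigma(g)\le1$. All other $\sigma$ contribute nonnegatively by Lemma 2. □

## 3 Scale-free signals: a cube-root law

A window costs success probability when the lead is long. We compensate by moving the second threshold slightly past $n/e$, by an amount that is larger for later signals. The displacement has a quadratic cost, while its dependence on the signal gives a linear gain.

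**Lemma 5.** *Let $\eta:[0,\infty)\to[0,1)$ be convex, nonincreasing and continuously differentiable. Let $\delta\ge0$ be continuous and nonincreasing. If*
$$-(1-\eta(0))^2\,\eta'(\sigma)\ \ge\ \eta(\sigma)^2+2\delta\big((\sigma-1)_+\big)\qquad\text{for all }\sigma\ge0, \tag{3}$$
*then $\mathcal W(1-\eta,\delta)$ is safe for $\mathsf{sf}$.*

*Proof.* By Lemma 1(b), it suffices to show $w(y)\ge1/e$ for every $y\ge0$. Put $\theta:=1-\eta$. Let $z\in(y,y+1]$ be the smallest solution of $z-y=\theta(z)$, and set $a:=\eta(z)$, so that $z-y=1-a$.

For $\sigma\in[y,z)$, the point $x=\sigma-y$ is accepted, and $|A_\sigma\cap[x,\sigma]|\le\theta(\sigma)-x+\delta(\sigma)$. Therefore
$$e\,w(y)\ge\int_y^z e^{\eta(\sigma)-\delta(\sigma)}\,d\sigma.$$
By convexity, the average of $\eta$ on $[y,z]$ is at least $a-\eta'(z)(1-a)/2$. Jensen's inequality and the bound $\log(1-a)+a\ge-\frac{a^2}{2(1-a)}$ give
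$$
\begin{aligned}
\log\big(e\,w(y)\big)&\ge\log(1-a)+a-\frac{1-a}{2}\,\eta'(z)-\delta(y)\\
&\ge\frac{-(1-a)^2\eta'(z)-a^2-2\delta((z-1)_+)}{2(1-a)}.
\end{aligned}
$$
The last expression is nonnegative by (3). □

### 3.1 A parameter-free policy

**Theorem 6.** *Let*
$$\theta(\sigma)=1-\frac1{2(\sigma+4)},\qquad\delta(\sigma)=\frac1{16(\sigma+5)^2}.$$
*Then $\mathcal W(\theta,\delta)$ is safe for $\mathsf{sf}$, and its loss at $\alpha$ is at most $\exp(-(\frac34-o(1))\alpha^{1/3})$ as $\alpha\to\infty$.*

*Proof.* After multiplication by $(\sigma+4)^2$, the left side of (3) equals $\frac{49}{128}$. The right side is at most $\frac14+\frac18=\frac{48}{128}$. This proves safety.

For $v=\sigma+5$, the AM–GM inequality gives $\frac v2+\frac v2+\frac{\beta}{16v^2}\ge\frac34\beta^{1/3}$. Apply Lemma 3 with $L=\frac34\beta^{1/3}-5$. □

### 3.2 The optimal constant

For the lower bound, we test safety against a slowly varying lead density. Even a policy that knows this density gains little over $1/e$. The next lemma, proved in Appendix B, bounds the gain by a multiple of the Fisher information.

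**Lemma 8.** *Fix $\varepsilon>0$. Let $u$ be smooth and increasing on $[0,1]$ with $u(0)=0$ and $u(1)=1$, and let $u(s)=e^{-\varepsilon(s-1)}$ for $s\ge1$. For $g_L(y):=u(y/L)^2$,*
$$\limsup_{L\to\infty}\ L\left(\int_0^\infty V_\sigma(g_L)\,d\sigma-\frac1e\int_0^\infty g_L\right)\le\frac1{2e}\int_0^\infty u'(s)^2\,ds.$$

The best choice of $u$ and the extremal solution of (3) come from the same differential equation, which is why the bounds match.

**Theorem 7.** *As $\alpha\to\infty$, we have $\Delta_{\mathsf{sf}}(\alpha)=\exp(-(c^\star+o(1))\alpha^{1/3})$, where $c^\star=2^{-1/3}z_0$.*

*Proof.* **Upper bound.** Fix $0<z<z_0$ and $C>1$. On $[0,z]$, the function $\rho:=-\varphi'/\varphi$ satisfies $\rho(0)=0$ and $\rho'(s)=s+\rho(s)^2$. Define
$$k:=\Big(\frac{2C^2}{\beta}\Big)^{1/3},\qquad L:=\frac zk-1,$$
$$\delta(\sigma):=\frac{(L-\sigma)_+}\beta,\qquad\eta(\sigma):=\frac kC\,\rho\big(k(L+1-\sigma)_+\big).$$
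Then $\eta$ is continuously differentiable, and
$$-\eta'(\sigma)=C\Big(\eta(\sigma)^2+\frac{2(L+1-\sigma)_+}{\beta}\Big).$$
The right side is nonnegative and nonincreasing, so $\eta$ is nonincreasing and convex.

Since $\eta(0)=k\rho(z)/C\to0$, we have $C(1-\eta(0))^2\ge1$ for large $\alpha$, and (3) follows. Thus $\mathcal W(1-\eta,\delta)$ is safe. By Lemma 3, its loss is at most $e^{-(1-o(1))L}$, where $L\sim z(\alpha/2C^2)^{1/3}$. Now let $z\uparrow z_0$ and $C\downarrow1$.

**Lower bound.** Fix $c>0$, set $L=c\alpha^{1/3}$, and suppose that $\Delta_{\mathsf{sf}}(\alpha)<e^{-L}$ for arbitrarily large $\alpha$. We show that $c\le c^\star$.

Take $u(s):=\varphi(z_0(1-s))$ on $[0,1]$, extended as in Lemma 8. On this interval, $u''=-z_0^3(1-s)u$ and $u(0)=u'(1)=0$. Integration by parts gives
$$\int_0^\infty u'^2=z_0^3J+\frac\varepsilon2,\qquad J:=\int_0^1(1-s)u(s)^2\,ds>0.$$

For each such $\alpha$, Lemma 1(a) supplies a profile $b$ with $W(b,f_\alpha)\ge\mathrm{OPT}(\alpha)-e^{-L}$. Safety for the lead density proportional to $g_L$ gives $W(b,g_L)\ge\frac1e\int g_L$.

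Apply Lemma 4 to $g_L$ and multiply by $L$. By Lemma 8, the left side is at most $\frac1{2e}\int u'^2+o(1)$. For the right side, the baseline shows that $V_\sigma(g_L)\ge u(\sigma/L)^2/e-O(1/L)$ uniformly on $[1,L]$. Since $L^3/\beta\to c^3$ and $L^2/\beta\to0$, the right side is at least $c^3J/e-o(1)$. Hence
$$c^3J\le\tfrac12z_0^3J+\tfrac\varepsilon4 .$$
Letting $\varepsilon\to0$ gives $c\le c^\star$. □

## 4 The α-power family: optimal safe policies

Within the power family, the constraint that matters comes from parameters near zero. Define the *deficit* of a profile and the *budget* by
$$D(b):=\int_0^\infty\big(V_\sigma(1)-W_\sigma(b,1)\big)\,d\sigma\in[0,\infty],\qquad\kappa:=1-\frac5{2e}\approx0.0803 .$$

**Lemma 9.** *Every profile satisfies*
$$\lim_{\varepsilon\downarrow0}\frac{W(b,f_\varepsilon)-1/e}{\varepsilon}=\kappa-D(b).$$
*In particular, if a policy is safe for $\mathsf{pow}$, its profile from Lemma 1(a) has $D(b)\le\kappa$.*

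The proof is in Appendix C. For a natural class of regions, this one constraint is also sufficient. In the coordinates $x$ and $y=\sigma-x$, call a region *monotone* if it contains all points with $x<1$ and is closed under decreasing either coordinate.

**Lemma 10.** *If the profile $b$ of a monotone region has $D(b)\le\kappa$, then $W(b,f)\ge1/e$ for every nonincreasing lead density $f$.*

*Proof.* Such a density is a mixture of uniform densities on intervals $[0,z]$. It therefore suffices to show that $H(z):=\int_0^z(w-1/e)$ is nonnegative for all $z$.

Since all $x<1$ are accepted, $w(y)\ge(1-1/e)e^{-y}$. For $z\le1$, this gives $\int_0^zw\ge(1-1/e)^2z\ge z/e$.

Now fix $y\ge1$, and let $h\in[1,\infty]$ be the supremum of the accepted $x$ at this $y$. By monotonicity,
$$w(y)\le\int_0^he^{-x-\min\{y,h-x\}}\,dx .$$
If $h\le y$, the integral is $he^{-h}\le1/e$. Otherwise it is $e^{-y}+(y-1)e^{-h}\le ye^{-y}\le1/e$.

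Thus $H$ is nonincreasing on $[1,\infty)$. By monotone convergence and Lemma 9, its limit is $\kappa-D(b)\ge0$. □

It remains to spend the budget optimally. For $K\ge0$, let $A^K$ be the region given by Lemma 2 for the weight $1+Ke^{-\alpha y}$, and let $b^K$ be its profile.

**Theorem 11.** *For every $\alpha>0$ there is $K>0$ with $D(b^K)=\kappa$. Up to a null set, $A^K$ is the region of a two-window policy. This policy is safe for $\mathsf{mon}$, and it has the largest value at $\alpha$ among all policies that are safe for $\mathsf{pow}$. Hence*
$$\Delta_{\mathsf{pow}}(\alpha)=\Delta_{\mathsf{mon}}(\alpha)=\mathrm{OPT}(\alpha)-W(b^K,f_\alpha).$$

The weight is the Lagrangian of the constraint $D(b)\le\kappa$, and its log-convexity makes $A^K$ monotone. Appendix C gives the proof.

**Theorem 12.** *As $\alpha\to\infty$, we have $\Delta_{\mathsf{pow}}(\alpha)=\exp(-(1+o(1))\sqrt{(2e-5)\alpha})$.*

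*Proof.* **Upper bound.** Take $L=1+\sqrt{(2e-5)\beta}$ and $\delta(\sigma)=(L-\sigma)_+/\beta$. The region of $\mathcal W(1,\delta)$ is monotone. It agrees with the baseline for $\sigma<1$, and $W_\sigma(b,1)\ge e^{-1-\delta(\sigma)}$ for $\sigma\ge1$. Hence
$$D(b)\le\frac1e\int_1^\infty\delta=\frac{(L-1)^2}{2e\beta}=\kappa .$$
Lemmas 10 and 1(b) give safety, and Lemma 3 bounds the loss by $\frac\alpha\beta(L+1)e^{-L}$.

**Lower bound.** Set $L=c\sqrt\alpha$, and suppose that $\Delta_{\mathsf{pow}}(\alpha)<e^{-L}$ for arbitrarily large $\alpha$. Lemma 9 and Lemma 4 with $g\equiv1$ give
$$\kappa\ge\Big(1-\frac L\beta\Big)\frac{(L-1)^2}{2e\beta}-\frac{L+1}\beta .$$
The right side tends to $c^2/(2e)$, so $c^2\le2e-5$. □

## 5 Threshold policies and arbitrary signals

A vanishing loss requires both leaving the class of threshold policies and restricting the signal. A *threshold policy* accepts the first record at or after a time $T$ that may depend on $S$ and on independent randomness.

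**Proposition 13.** *There is $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, every threshold policy that is safe for $\mathsf{pow}$ has value below $0.91$ under the $\alpha$-power signal.*

**Proposition 14.** *For every $\alpha>0$, the baseline has the largest value at $\alpha$ among all policies that are safe for $\mathsf{all}$. In particular, $\Delta_{\mathsf{all}}(\alpha)\to1/e$ as $\alpha\to\infty$.*

Both proofs are in Appendix D.

## 6 Discussion and limitations

Safety is defined here by letting $n\to\infty$ for each fixed signal. We do not claim the finite-$n$ classic benchmark, which the baseline retains when it uses the exact classic threshold. Our results also need $S\le I$ and conditional independence.

The rates describe large $\alpha$. The bound proved for Theorem 6 improves on the baseline only once $\alpha$ is of order $10^3$, whereas Theorem 11 is exact for every $\alpha$. For scale-free signals, the best constant attainable by one policy for all large $\alpha$ lies between $3/4$ and $c^\star$ and remains open.

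## A Omitted proofs from Section 2

*Proof of Lemma 1.* Write $I=\lceil ne^{-X}\rceil$ with $X$ standard exponential and independent of $Y$. Conditional on $(S,I)$, the relative ranks before time $I$ are independent and uniform.

**Part (a).** For $s\le t$, run the policy with the signal at time $s$, independent uniform relative ranks before $t$, and a record at $t$. Let $a_n(s,t)$ be the probability that it stops at $t$, and set $a_n(s,t)=0$ for $s>t$. Under any signal, the success probability is $\mathbb E[a_n(S,I)]$.

In this experiment, the policy stops on a record at an earlier time $j\ge s$ with probability $a_n(s,j)/j$. Hence
$$a_n(s,t)+\sum_{j=s}^{t-1}\frac{a_n(s,j)}j\le1 .$$
Define $b_n(\sigma,x):=a_n(\lceil ne^{-\sigma}\rceil,\lceil ne^{-x}\rceil)$. Comparing the sum with an integral gives
$$b_n(\sigma,x)+\int_x^\sigma b_n(\sigma,v)\,dv\le1+O(1/n),$$
uniformly on bounded subsets of $\{x\le\sigma\}$. Since $0\le b_n\le1$, a subsequence converges weak-$*$ in $L^\infty$ to some $b\ge0$. Testing the inequality against nonnegative compactly supported functions shows that $b$ is a profile.

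Now let $Y$ have density $f$, and put $X_n:=\log(n/I)$. The success probability is $\mathbb E[b_n(X_n+Y,X)]$. Since $X_n\to X$ and translation is continuous in $L^1$, the law of $(X_n+Y,X)$ converges in total variation to that of $(X+Y,X)$. The latter has density $f(\sigma-x)e^{-x}$. Thus the success probability converges to $W(b,f)$ along the subsequence, which does not depend on $f$.

**Part (b).** We have $\log(n/S)\to\sigma:=X+Y$ and $X_n\to X$. Since $\sigma$ has a density, it is almost surely a continuity point of $\theta$ and $\delta$. The region is defined by strict inequalities, so if $X\in A_\sigma$, then time $I$ is accepted for all large $n$.

The accepted times $j\in[S,I)$ form at most two intervals. The probability that none of them is a record is $\prod_j(1-1/j)$, which tends to $\exp(-|A_\sigma\cap[X,\sigma]|)$. By Fatou's lemma, the value is at least $\mathbb E[b(X+Y,X)]=\mathbb E[w(Y)]$. □

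## B Omitted proofs from Section 3

*Proof of Lemma 8.* Extend $u$ by zero to negative arguments, and assume $L\ge4\varepsilon$. Then $e^yg_L(y)$ is nondecreasing, so $r$ is nonincreasing. Lemma 2 gives
$$V_\sigma(g_L)\le\sup_{\theta\ge0}F_\sigma(\theta),\qquad F_\sigma(\theta):=e^{-\theta}\int_0^\theta g_L(\sigma-x)\,dx .$$
Moreover, $\int_0^\infty F_\sigma(1)\,d\sigma=\frac1e\int g_L$. After substituting $\sigma=Ls$, the quantity in the lemma is therefore at most $\int_0^\infty G_L(s)\,ds$, where
$$G_L(s):=L^2\sup_{\theta\ge0}\big(F_{Ls}(\theta)-F_{Ls}(1)\big).$$

**Step 1: An integrable bound.** Constants may depend on $u$ and $\varepsilon$. Put
$$a:=u(s),\qquad\lambda:=e^{-\varepsilon s}/L,\qquad d(x):=u(s-x/L)^2-a^2 .$$
Since $|u'(t)|\le Ce^{-\varepsilon t}$ almost everywhere, we have $|u(s-x/L)-a|\le C\lambda xe^{x/4}$. Hence $|d(x)|\le C(a\lambda+\lambda^2)e^{2x/3}$.

It follows that $E(\theta):=e^{-\theta}\int_0^\theta d$ and its derivative are bounded by $C(a\lambda+\lambda^2)$. With $\tau:=\min\{1,|\theta-1|\}$ and an absolute constant $c_0>0$,
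$$
\begin{aligned}
F_{Ls}(\theta)-F_{Ls}(1)&=a^2(\theta e^{-\theta}-e^{-1})+E(\theta)-E(1)\\
&\le-c_0a^2\tau^2+C(a\lambda+\lambda^2)\tau .
\end{aligned} \tag{4}
$$
Completing the square in $a\tau$ bounds this by $C'\lambda^2$. Thus $G_L(s)\le C'e^{-2\varepsilon s}$.

**Step 2: The pointwise limit.** Fix $s>0$ with $s\ne1$, so that $a>0$. By (4), the difference can be positive only for $\theta=1+h/L$ with $h$ in a bounded set.

Locally uniformly in $x$, we have $L\,d(x)\to-2au'(s)x$. Therefore $LE'(1+h/L)\to-au'(s)/e$, uniformly for bounded $h$. Uniformly for such $h$,
$$L^2\big(F_{Ls}(1+h/L)-F_{Ls}(1)\big)\longrightarrow-\frac{a^2h^2}{2e}-\frac{au'(s)h}{e}\le\frac{u'(s)^2}{2e}.$$
The reverse Fatou lemma, justified by Step 1, completes the proof. □

## C Omitted proofs from Section 4

*Proof of Lemma 9.* Let $p(\sigma):=\int_0^\sigma e^{-x}b\,dx$ and $p_1(\sigma):=\int_0^\sigma xe^{-x}b\,dx\le1$. Since $\int_0^\infty e^{-x}(e^{\varepsilon x}-1-\varepsilon x)\,dx=O(\varepsilon^2)$,
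$$\frac{W(b,f_\varepsilon)-1/e}{\varepsilon}=\int_0^\infty e^{-\varepsilon\sigma}\Big(p-\frac1e\Big)d\sigma+\varepsilon\int_0^\infty e^{-\varepsilon\sigma}p_1\,d\sigma+O(\varepsilon).$$
We have $p\le1/e$ and $\int_0^\infty(V_\sigma(1)-1/e)\,d\sigma=1-3/e$. By monotone convergence, the first term tends to $1-3/e-D(b)$. This settles the case $D(b)=\infty$.

Suppose that $D(b)<\infty$. For $0<|t|\le\frac12$, Lemma 2 with $r(x)=e^{(t-1)x}$ gives
$$p+tp_1\le\int_0^\sigma e^{(t-1)x}b\,dx\le\sup_{\theta\ge0}e^{-\theta}\,\frac{e^{t\theta}-1}t=(1-t)^{1/t-1}=\frac1e+\frac t{2e}+O(t^2).$$
Using both signs of $t$, we obtain
$$\Big|p_1-\frac1{2e}\Big|\le\frac{1/e-p}{t}+O(t)\qquad\text{for }0<t\le\tfrac12 .$$
The function $1/e-p$ is integrable. Letting $\varepsilon\to0$ and then $t\to0$ shows that the second term tends to $\frac1{2e}$. The total is $\kappa-D(b)$. □

*Proof of Theorem 11.* Write $g(y)=1+Ke^{-\alpha y}$.

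**Step 1: The region is monotone.** Apply Lemma 2 on $[0,x]$ and reverse the time variable. With $y=\sigma-x$,
$$\frac{V(x)}{r(x)}=\max\left\{\int_0^xe^v\,\frac{g(y+v)}{g(y)}\,c(v)\,dv\ :\ c\ge0,\ \ c(v)+\int_0^vc\le1\right\}. \tag{5}$$
A point is accepted exactly when this ratio is at most $1$. The ratio is nondecreasing in $x$, because $c$ can be extended by zero. It is nondecreasing in $y$, because $g$ is log-convex. Since $g$ is nonincreasing, the ratio is at most its value for $g\equiv1$, which equals $x$ when $x\le1$. Hence $A^K$ is monotone.

**Step 2: There are at most two windows.** The function $r(x)=e^{-x}+Ke^{-\alpha\sigma}e^{(\alpha-1)x}$ is strictly convex, and $r(0)>V(0)$. On a component of $\{r<V\}$, the function $V$ is constant and equals the value of $r$ at the left endpoint. If the component ends before $\sigma$, then $r$ has returned to that value and is increasing from there on. No second component can follow.

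The rejected set is therefore an interval $J_\sigma$, which grows with $\sigma$ by Step 1. Put $\theta=\inf J_\sigma$ and $\delta=\sigma-\sup J_\sigma$. If $J_\sigma$ is empty, put $\theta=\sigma+1$ and $\delta=0$. The endpoints of $J_\sigma$ are monotone in $\sigma$, so $\theta$ and $\delta$ are continuous almost everywhere.

**Step 3: The choice of $K$.** Almost everywhere on $\{r=V\}$ we have $r'=V'=0$, so this set is null by strict convexity. Since $V$ depends continuously on $K$, so does $W_\sigma(b^K,1)$. Comparing $b^K$ with the baseline under the weight $g$ gives
$$0\le V_\sigma(1)-W_\sigma(b^K,1)\le K\int_0^\sigma e^{-\alpha(\sigma-x)-x}\,dx .$$
The right side is integrable in $\sigma$. Thus $D(b^K)$ is continuous in $K$ and vanishes at $K=0$.

As $K\to\infty$, the section $A^K_\sigma$ converges almost everywhere to the optimal section for $f_\alpha$. For $\alpha\ge1$, this section is $[0,\sigma]$. For $\alpha<1$, it is $[0,\min\{\sigma,\theta_\alpha\}]$ with $\theta_\alpha=-\log(1-\alpha)/\alpha>1$. In both cases the limiting integrand of the deficit tends to a positive constant as $\sigma\to\infty$. Fatou's lemma gives $D(b^K)\to\infty$, so $D(b^K)=\kappa$ for some $K>0$.

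**Step 4: Safety and optimality.** By Lemmas 10 and 1(b), the policy is safe for $\mathsf{mon}$, and its value at $\alpha$ is at least $W(b^K,f_\alpha)$.

Let $b$ be the profile of any policy that is safe for $\mathsf{pow}$. Lemma 2 gives $W_\sigma(b^K,g)\ge W_\sigma(b,g)$ for almost every $\sigma$. Integrating the difference and applying Lemma 9 yields
$$\frac K\alpha\big(W(b^K,f_\alpha)-W(b,f_\alpha)\big)\ge D(b^K)-D(b)\ge0 .\qquad\square$$

## D Omitted proofs from Section 5

We use $a_n$, $b_n$ and $b$ from Appendix A.

*Proof of Proposition 13.* For a threshold $T\ge1$ and $t\ge\max\{s,2\}$,
$$(t-1)\,a_n(s,t)=\mathbb E\big[(T-1)\mathbb 1\{T\le t\}\mid S=s\big],$$
which is nondecreasing in $t$. Monotonicity passes to the weak-$*$ limit, so we may take $e^{-x}b(\sigma,x)$ to be nonincreasing in $x$.

Set $\gamma:=\alpha^{-1/2}$ and $h(v):=b(v+\gamma,v)\in[0,1]$. Separating the contributions of $y>\gamma$ and of $\sigma\le\gamma$ gives
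$$W(b,f_\alpha)\le e^{-\alpha\gamma}+\gamma+\int_0^\infty h(v)e^{-v}\,dv. \tag{6}$$

For $\sigma=v+\gamma$, the function $b(\sigma,x)-h(v)e^{x-v}$ is nonnegative on $[0,v]$. It satisfies the profile constraint there with $1-h(v)$ in place of $1$. Hence
$$W_\sigma(b,1)\le h(v)\,ve^{-v}+\frac{1-h(v)}e+\gamma e^{-v}.$$
With $c(v):=1/e-ve^{-v}$, Lemma 9 gives $\int_1^\infty hc\le\kappa+\gamma$. For large $\alpha$, this is less than
$$\int_1^{2.4}c=3.4e^{-2.4}-0.6/e>0.087 .$$
On $[1,\infty)$, the function $c$ increases and $e^{-v}$ decreases. Subject to $\int_1^\infty hc\le\int_1^{2.4}c$, the integral in (6) is therefore largest when $h$ is the indicator of $[0,2.4]$. It is thus at most $1-e^{-2.4}<0.9093$. The other terms in (6) tend to zero independently of the policy. □

*Proof of Proposition 14.* The baseline is safe for $\mathsf{all}$, because it succeeds whenever the classic rule with threshold $n/e$ does (Anonymous, 2027, Section 3). Let $b$ be the profile of any policy that is safe for $\mathsf{all}$. By Lemma 9, $D(b)\le\kappa$.

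Fix a probability density $h$ on $(1,\infty)$ and $\varepsilon>0$. Given $I$, draw $X$ from the standard exponential distribution conditioned on $\lceil ne^{-X}\rceil=I$. If $X<1$, draw $Z$ from $h$. Otherwise, let $Z-X$ have density $f_\varepsilon$. Then $S:=\lceil ne^{-Z}\rceil$ is a valid signal, with success probability $\mathbb E[b_n(Z,X)]$. Safety and weak-$*$ convergence give
$$\frac1e\le\int_1^\infty h(\sigma)\int_0^1e^{-x}b\,dx\,d\sigma+\iint_{x>1}f_\varepsilon(\sigma-x)e^{-x}b\,dx\,d\sigma .$$

Equation (1) with $g\equiv1$ shows that $\iint_{x>1}(e^{-1}-e^{-x})b\le\kappa$. For every $\gamma>0$, the last term above is therefore at most $\gamma+\varepsilon\kappa/(e^{-1}-e^{-1-\gamma})$. Let $\varepsilon\to0$ and then $\gamma\to0$. Since $h$ was arbitrary, $W_\sigma(b,1)=1/e$ for almost every $\sigma>1$.

For such $\sigma$, Equation (1) forces $b=0$ on $(1,\sigma)$ and $\ell=0$ on $(0,1)$, almost everywhere. These conditions determine the baseline profile. For $\sigma\le1$, Equation (5) applied to the nonincreasing weight $f_\alpha$ shows that the baseline section is optimal. Hence no safe policy has a larger value at $\alpha$ than the baseline.

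Finally, the function $w$ of the baseline is continuous with $w(0)=1-1/e$. Its value therefore tends to $1-1/e$ as $\alpha\to\infty$, while $\mathrm{OPT}(\alpha)\to1$. □
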